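# A Direct Proof of the Performance Guarantee for Gain-Scheduled Dual Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Venkatasubramanian, Köhler, Berberich and Allgöwer on robust dual control. The theorem assumes that their semidefinite program is feasible, that the initial data are persistently exciting, that exploration delivers the predicted excitation, and that the estimation errors lie in their credibility regions. It concludes that the gain-scheduled feedback is well-defined and achieves a prescribed quadratic performance. We keep every uncertainty bound in the form $\Delta D\Delta^\top\preceq I$, in which the design constraints can be used as they stand. One completed square, one matrix product and one test vector then give a dissipation inequality, and both conclusions follow from it. The proof needs no Schur complement, Woodbury identity, Young's inequality or result from linear parameter-varying control.

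## I. Introduction

A controller for an unknown system has to regulate it while also producing the data from which it is learned. This is the *dual control* problem of Feldbaum [1], surveyed in [2]. Since the exact solution is generally intractable, much recent work separates an exploration phase from a subsequent robust control phase.

For linear systems, Umenberger et al. [3] derived a credibility region for the least squares estimate that is suited to robust design. Ferizbegovic et al. [4] optimized the exploration for the robust controller that follows it, under the approximation that the estimate itself does not move. Venkatasubramanian et al. [5] removed this approximation by treating the change of the estimate as a scheduling variable. Their main result [5, Thm. 1] states that one semidefinite program (SDP), solved before the targeted exploration, certifies quadratic performance afterwards, provided that the predicted excitation and the error bounds hold. The later work [6] applies gain scheduling to a different design, with harmonic inputs and an $\mathcal H_2$ objective.

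The only proof of [5, Thm. 1] known to us is the original one. It works with bounds of the form $\Delta^\top\Delta\preceq D^{-1}$. Young's inequality combines two such bounds, and the Woodbury identity and a Schur complement relate the outcome to a constraint of the SDP. A second Schur complement and a congruence transformation bring another constraint into the form required by Scherer's theorem on linear parameter-varying (LPV) control [7, Thm. 2]. That theorem supplies well-posedness and performance.

We prove the same theorem, for the same SDP, without these steps. The SDP contains the matrices $D$ and not their inverses. If the bounds are written as $\Delta D\Delta^\top\preceq I$, the uncertainties themselves can therefore be substituted into the constraints. The underlying ideas are classical: dissipation inequalities [8] and the elementary direction of the S-procedure [9]. The transposed form of the bounds appears in [3] and is common in data-driven control [10], [11]. Our contribution is the choice of substitutions that shortens the proof; the design and the guarantee are due to [5].

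Section II fixes the setting, and Section III proves two short auxiliary statements. Section IV recalls the algorithm, proves the theorem and compares the two proofs. Section V concludes.

## II. Problem Statement

*Notation.* We write $(a,b)$ for the column vector obtained by stacking $a$ and $b$, and $\|\cdot\|$ for the Euclidean or spectral norm. The symbol $\star$ marks blocks determined by symmetry, and $\mathcal L_2$ is the space of square-summable sequences. Equation numbers of [5] refer to its arXiv version.

*Setting.* The plant and its performance output are
$$
x_{k+1}=A_{tr}x_k+B_{tr}u_k+w_k,\qquad z_k=Cx_k+Du_k+D_ww_k, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The matrices $A_{tr},B_{tr}$ are unknown, while $C,D,D_w$ are known. During data collection, $w_k\sim\mathcal N(0,\sigma_w^2I)$. We abbreviate $\phi_k=(x_k,u_k)$.

*Control goal.* Given $Q_p=Q_p^\top$, $S_p$ and $R_p\succ0$, let
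$$
p(w,z)=w^\top Q_pw+2w^\top S_pz+z^\top R_pz .
$$
A state feedback achieves *quadratic performance* if there is $\mu>0$ such that the closed loop with $x_0=0$ satisfies
$$
\sum_{k=0}^\infty p(w_k,z_k)\le-\mu\sum_{k=0}^\infty\|w_k\|^2\qquad\text{for all }w\in\mathcal L_2. \tag{2}
$$
In (2), time is counted from the moment the feedback is switched on.

## III. Preliminaries

### A. Uncertainty Bound

Fix $\delta\in(0,1)$, and let $c_\delta>0$ be the corresponding critical value of the $\chi^2$ distribution with $n_x^2+n_xn_u$ degrees of freedom. The initial data and the data from $T$ further exploration steps define
$$
D_0=\frac1{\sigma_w^2c_\delta}\sum_{k=-N_0}^{-1}\phi_k\phi_k^\top,\qquad
D_T=D_0+\frac1{\sigma_w^2c_\delta}\sum_{k=0}^{T-1}\phi_k\phi_k^\top .
$$

**Assumption 1.** The initial data satisfy $D_0\succ0$.

Let $(\hat A_0,\hat B_0)$ and $(\hat A_T,\hat B_T)$ be the least squares estimates before and after exploration, and set
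$$
\begin{aligned}
\Delta_0&=\begin{bmatrix}\hat A_0-A_{tr}&\hat B_0-B_{tr}\end{bmatrix},\\
\Delta_s&=\begin{bmatrix}\hat A_T-\hat A_0&\hat B_T-\hat B_0\end{bmatrix},\\
\Delta_u&=\begin{bmatrix}A_{tr}-\hat A_T&B_{tr}-\hat B_T\end{bmatrix}.
\end{aligned}
$$
Note that $\Delta_s+\Delta_u=-\Delta_0$. Among the hypotheses of [5, Thm. 1] are the credibility bounds
$$
\Delta_0^\top\Delta_0\preceq D_0^{-1},\qquad \Delta_u^\top\Delta_u\preceq D_T^{-1}. \tag{3}
$$
They say that $\|\Delta_0D_0^{1/2}\|\le1$ and $\|\Delta_uD_T^{1/2}\|\le1$. Since transposition preserves the norm, they are equivalent to
$$
\Delta_0D_0\Delta_0^\top\preceq I,\qquad \Delta_uD_T\Delta_u^\top\preceq I. \tag{4}
$$
We only use the form (4).

### B. Gain Scheduling Approach

With $w^s=\Delta_s\phi$ and $w^u=\Delta_u\phi$, where $\phi=(x,u)$, one step of the plant reads
$$
x^+=\hat A_0x+\hat B_0u+w^s+w^u+w,\qquad z=Cx+Du+D_ww. \tag{5}
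$$
The block $\Delta_s$ is known after exploration, and the controller of [5] is given by the implicit equation
$$
u=Kx+K_sw^s. \tag{6}
$$
For symmetric $N,D_s,\overline D_T$, matrices $M,K_s$ and scalars $\lambda_s,\lambda_u>0$, the synthesis matrix in [5, (28d)] is
$$
S_2=\begin{bmatrix}P&G^\top\\G&-H\end{bmatrix},\qquad
H=\operatorname{diag}\!\left(N,\ \tfrac1{\lambda_s}D_s,\ \tfrac1{\lambda_u}\overline D_T,\ R_p^{-1}\right),
$$
where
$$
P=\begin{bmatrix}
-N&0&0&\star\\
0&-\lambda_sI&0&\star\\
0&0&-\lambda_uI&0\\
S_p(CN+DM)&S_pDK_s&0&Q_p+S_pD_w+D_w^\top S_p^\top
\end{bmatrix},
$$
$$
G=\begin{bmatrix}
\hat A_0N+\hat B_0M&I+\hat B_0K_s&I&I\\[2pt]
\begin{bmatrix}N\\M\end{bmatrix}&\begin{bmatrix}0\\K_s\end{bmatrix}&0&0\\[8pt]
\begin{bmatrix}N\\M\end{bmatrix}&\begin{bmatrix}0\\K_s\end{bmatrix}&0&0\\[8pt]
CN+DM&DK_s&0&D_w
\end{bmatrix}.
$$
If $S_2\prec0$, then its first diagonal block gives $N\succ0$, and we put
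$$
X=N^{-1},\qquad K=MX,\qquad V(x)=x^\top Xx .
$$
The next lemma concerns arbitrary solutions of (6). It does not presuppose that (6) determines $u$.

**Lemma 1.** *Suppose that $S_2\preceq-\mu I$ with $\mu>0$, and that*
$$
\Delta_sD_s\Delta_s^\top\preceq I,\qquad \Delta_u\overline D_T\Delta_u^\top\preceq I. \tag{7}
$$
*Then all vectors $x,u,w$ satisfying (6), with $x^+$ and $z$ given by (5), obey*
$$
V(x^+)-V(x)+p(w,z)\le-\mu\left(\|Xx\|^2+\|w^s\|^2+\|w\|^2\right). \tag{8}
$$

*Proof.* We evaluate $S_2$ at $(\xi,\eta)$, where
$$
\xi=(Xx,\ w^s,\ w^u,\ w),\qquad
\eta=(Xx^+,\ \lambda_s\Delta_s^\top w^s,\ \lambda_u\Delta_u^\top w^u,\ R_pz).
$$
Equations (5) and (6) give $G\xi=(x^+,\phi,\phi,z)$ and
$$
\begin{aligned}
\xi^\top P\xi&=-V(x)-\lambda_s\|w^s\|^2-\lambda_u\|w^u\|^2+w^\top Q_pw+2w^\top S_pz,\\
\eta^\top G\xi&=V(x^+)+\lambda_s\|w^s\|^2+\lambda_u\|w^u\|^2+z^\top R_pz,\\
\eta^\top H\eta&=V(x^+)+\lambda_s(w^s)^\top\Delta_sD_s\Delta_s^\top w^s+\lambda_u(w^u)^\top\Delta_u\overline D_T\Delta_u^\top w^u+z^\top R_pz .
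\end{aligned}
$$
The first two lines add up to the left side of (8). By (7), the third line is at most the second. Hence the left side of (8) is at most
$$
\xi^\top P\xi+2\eta^\top G\xi-\eta^\top H\eta=(\xi,\eta)^\top S_2\,(\xi,\eta)\le-\mu\|\xi\|^2. \qquad\blacksquare
$$

### C. Exploration and Parameter Estimation Bounds

The exploration input is $u_k=K_ex_k+e_k$ with $e_k\sim\mathcal N(0,\Sigma)$. Its gain is parametrized as $K_e=Z_e^\top W_e^{-1}$, where $W_e\succ0$ is the predicted state covariance.

**Assumption 2.** The exploration data satisfy
$$
\sum_{k=0}^{T-1}\phi_k\phi_k^\top\succeq T\begin{bmatrix}W_e&Z_e\\Z_e^\top&K_eW_eK_e^\top+\Sigma\end{bmatrix}.
$$

In [5], this relation is written with "$\approx$" and enters the proof as an equality [5, (17)]. Assumption 2 includes that case.

For a fixed gain $K_0$ and a scalar $\epsilon>0$, two constraints link the exploration to the controller. Their matrices are
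$$
S_3=\begin{bmatrix}\epsilon D_0-(1+\epsilon)D_s&\epsilon D_0\\ \epsilon D_0&\overline D_T+\epsilon D_0\end{bmatrix},
$$
$$
S_4=D_0-\overline D_T+\frac{T}{\sigma_w^2c_\delta}\begin{bmatrix}W_e&Z_e\\Z_e^\top&Z_e^\top K_0^\top+K_0Z_e-K_0W_eK_0^\top+\Sigma\end{bmatrix}.
$$

**Proposition 1.** *Let Assumption 2 and (4) hold, and let $S_3\succ0$ and $S_4\succ0$. Then (7) holds.*

*Proof.* Using Assumption 2 and $Z_e=W_eK_e^\top$, we complete a square:
$$
D_T-\overline D_T\succeq S_4+\frac{T}{\sigma_w^2c_\delta}\begin{bmatrix}0&0\\0&(K_e-K_0)W_e(K_e-K_0)^\top\end{bmatrix}\succ0. \tag{9}
$$
Thus $\Delta_u\overline D_T\Delta_u^\top\preceq\Delta_uD_T\Delta_u^\top\preceq I$. Next, since $\Delta_s+\Delta_u=-\Delta_0$,
$$
0\preceq\begin{bmatrix}\Delta_s&\Delta_u\end{bmatrix}S_3\begin{bmatrix}\Delta_s^\top\\\Delta_u^\top\end{bmatrix}
=\epsilon\,\Delta_0D_0\Delta_0^\top+\Delta_u\overline D_T\Delta_u^\top-(1+\epsilon)\Delta_sD_s\Delta_s^\top. \tag{10}
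$$
The first two terms on the right sum to at most $(1+\epsilon)I$. Therefore $\Delta_sD_s\Delta_s^\top\preceq I$. $\blacksquare$

## IV. Dual Control

### A. The Algorithm

For fixed $\epsilon,t_e,\lambda_s,\lambda_u>0$, the SDP [5, (28)] in the variables $W_e,Z_e,Y_e,\Sigma,K_s,M,N,\overline D_T,D_s$ is
$$
\inf\ \operatorname{tr}Y_e\quad\text{s.t.}\quad S_1\succeq0,\quad S_e\succeq0,\quad S_2\prec0,\quad S_3\succ0,\quad S_4\succ0. \tag{11}
$$
The first two constraints describe the exploration cost with weights $Q,R\succ0$:
$$
S_1=\begin{bmatrix}Y_e&\begin{bmatrix}Q^{1/2}W_e\\R^{1/2}Z_e^\top\end{bmatrix}\\ \star&W_e\end{bmatrix},\qquad
S_e=\begin{bmatrix}
W_e&0&W_e\hat A_0^\top+Z_e\hat B_0^\top&-\begin{bmatrix}W_e&Z_e\end{bmatrix}\\
\star&\Sigma&\Sigma\hat B_0^\top&-\begin{bmatrix}0&\Sigma\end{bmatrix}\\
\star&\star&W_e-(\sigma_w^2+t_e)I&0\\
\star&\star&\star&t_eD_0
\end{bmatrix}.
$$
From these we only need $W_e\succ0$, which follows from the third diagonal block of $S_e$.

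**Algorithm 1** (from [5]).

1. Compute $\hat A_0,\hat B_0,D_0$ from the initial data, and choose $K_0$. The choice in [5] is a robust LQR gain, but any gain is allowed here.
2. Solve (11), searching over $\epsilon,t_e,\lambda_s,\lambda_u$. Set $K_e=Z_e^\top W_e^{-1}$ and $K=MN^{-1}$.
3. Explore with $u_k=K_ex_k+e_k$, and compute $\hat A_T,\hat B_T$.
4. Apply $u_k=K_{\mathrm{new}}x_k$, where
$$
K_{\mathrm{new}}=\big(I-K_s(\hat B_T-\hat B_0)\big)^{-1}\big(K+K_s(\hat A_T-\hat A_0)\big). \tag{12}
$$

Whenever the inverse in (12) exists, $u=K_{\mathrm{new}}x$ is the unique solution of (6).

### B. Theoretical Analysis

**Theorem 1** (cf. [5, Thm. 1]). *Apply Algorithm 1 with any feasible point of (11), and suppose that Assumptions 1 and 2 and the bounds (3) hold. Then $K_{\mathrm{new}}$ is well-defined, $A_{tr}+B_{tr}K_{\mathrm{new}}$ is Schur stable, and the closed loop achieves the quadratic performance (2) with $\mu=-\lambda_{\max}(S_2)>0$.*

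*Proof.* The bounds (3) give (4), so Proposition 1 gives (7), and Lemma 1 gives (8).

**Part I: well-posedness.** Let $u=K_s(\hat B_T-\hat B_0)u$. Then (6) holds with $x=0$. Taking also $w=0$ in (8), we obtain
$$
0\le V(x^+)+z^\top R_pz\le-\mu\|w^s\|^2 .
$$
Hence $w^s=0$ and $u=K_sw^s=0$. The square matrix $I-K_s(\hat B_T-\hat B_0)$ thus has trivial kernel, and $K_{\mathrm{new}}$ is well-defined.

**Part II: stability and performance.** The input $u=K_{\mathrm{new}}x$ solves (6), so (8) holds along every closed-loop trajectory. For $w=0$ we have $p(0,z)\ge0$, and (8) yields $V(x^+)<V(x)$ for all $x\neq0$. As $X\succ0$, the closed loop is Schur stable. Consequently, $w\in\mathcal L_2$ implies $z\in\mathcal L_2$, and both series in (2) converge. Summing (8) and using $V(x_n)\ge0$ gives
$$
\sum_{k=0}^{n-1}p(w_k,z_k)\le V(x_0)-\mu\sum_{k=0}^{n-1}\|w_k\|^2. \tag{13}
$$
Setting $x_0=0$ and letting $n\to\infty$ proves (2). $\blacksquare$

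### C. Discussion

Theorem 1 contains [5, Thm. 1]. The SDP and the controller are identical, and no hypothesis has been added. Two hypotheses of [5] are not used: the inclusion [5, (21)] for $\Delta_s$, and the uniform prior, which serves to assign probabilities to (3). Inequality (13) also covers every finite horizon and the nonzero state left at the end of exploration.

The two proofs compare as follows.

| Step | Proof in [5] | Present proof |
|---|---|---|
| Bound on $\Delta_u$ | Relaxation lemma of [4], then matrix inversion | The square (9) |
| Bound on $\Delta_s$ | Young's inequality, Woodbury identity, Schur complement | The product (10) |
| Performance | Schur complement, congruence, [7, Thm. 2] | One test vector, giving (8) |
| Well-posedness | [7, Thm. 2] | (8) at $x=0$, $w=0$ |

Each computation has a close relative in earlier work. The square in (9) is the special case of [4, Lemma 1] that is needed here. After a change of coordinates, (10) is the S-procedure argument for enclosing a sum of ellipsoids [9], whose matrix version is given by Kaminaga and Sasahara [12, Prop. 4]. Lemma 1 and Part I establish, for scalar multipliers, the sufficient condition that [5] takes from [7]. None of these results is invoked in the proof.

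As in [5], the guarantee is conditional on (3) and on the excitation actually delivered. We do not estimate the probability of these events. Assumption 2, however, is used only to obtain $D_T\succeq\overline D_T$ in (9), and can be replaced by that inequality. In particular, suppose the left side of Assumption 2 equals its right side plus an error $E$. Then the theorem remains valid whenever $E\succeq-\sigma_w^2c_\delta S_4$, which quantifies the approximation allowed by the sign "$\approx$" in [5].

## V. Conclusion

We have reproved the guarantee of [5] for gain-scheduled dual control under the same feasibility, excitation and credibility hypotheses. Once the uncertainty bounds are written as $\Delta D\Delta^\top\preceq I$, each of the three relevant constraints is used once, without being transformed. The resulting inequality (8) gives well-posedness, stability and quadratic performance.
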